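\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{regcondition}{Regularity Condition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{False Analogues: Consistency of Local Averaging Forecasts for Stationary Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local averaging forecasts predict the next value of a time series from what followed similar states in the past. For \textit{iid} data the histogram, kernel and $k$-NN estimators are all universally consistent. In a time series the weights depend on the noise being averaged, and existing guarantees rely on mixing, recurrence or density assumptions. We determine which of these forecasts are consistent for every stationary Markov chain. Histograms and continuous kernels are, under the \textit{iid} bandwidth conditions. Histograms and sufficiently regular kernels also keep the \textit{iid} rate for Lipschitz regression functions, however slowly the chain mixes. A non-increasing radial kernel with a jump, such as the moving window, is not universally consistent. Nearest neighbors fail as well. For any $k_n=o(n)$ we give a stationary ergodic autoregression, with a Lipschitz regression function and \textit{iid} innovations, in which all $k_n$ neighbors of the present state were followed by the rare innovation. This happens with probability tending to one along a set of sample sizes of upper density one.
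\end{abstract}

\section{INTRODUCTION}

A classical way to forecast a time series is to look up past states which resemble the present one, and use what happened next \citep{lorenz}. Histogram, kernel and $k$-NN forecasts all average over such analogues. When the data are \textit{iid} pairs, Stone's Theorem and its relatives give consistency for all three with no assumption on the regression function \citep{stone77,dw}. In a time series, today's response is tomorrow's covariate. The noise in an observation affects where the later covariates fall, and so affects the weight that observation receives. Are these forecasts still consistent for every stationary Markov chain?

Earlier work leaves this open. The positive results for the three classical methods restrict the dependence further. The methods known to work without such restrictions were designed for the purpose, and \citet{ygkm} point out that those they survey belong to none of the three classes. The classical impossibility results concern almost sure convergence, or estimation of the whole regression function. They do not decide whether the forecast error tends to zero in probability.

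We answer the question for all three methods. A forecast is consistent if it is local and gives nearly equal weights to points which are close on the scale of the bandwidth. A sharp cutoff behaves differently, because a Markov chain can arrange for the observations on one side of the cutoff to share the same noise. Our results are the following:
\begin{enumerate}
\item Histograms and continuous regular kernels are consistent for every stationary Markov chain (Proposition \ref{prop:classical}). Both follow from one condition on the weights (Theorem \ref{thm:general}).
\item The \textit{iid} rate for Lipschitz regression functions is attained with constants which do not involve the dependence (Proposition \ref{prop:rate}).
\item No sublinear number of neighbors is universally consistent, however the neighbors are weighted. The classification risk can approach $1-\eta$ when the Bayes risk is $\eta$ (Theorem \ref{thm:knn}).
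\item A non-increasing radial kernel is universally consistent if and only if it is continuous (Theorem \ref{thm:jump} and Corollary \ref{cor:iff}).
\end{enumerate}

\section{SETTING AND BACKGROUND}

Let $(X_t,Y_t)_{t\in\Z}$ be strictly stationary, with $X_t\in\R^d$, $Y_t\in\R$ and $E|Y_0|<\infty$. Write $\mu$ for the law of $X_0$, $m(x)=E[Y_0\mid X_0=x]$ for the regression function and $e_t=Y_t-m(X_t)$ for the noise. Let $\mathcal F_t$ be generated by $X_t$ and $(X_s,Y_s)_{s<t}$. Our only further assumption is that $X_t$ carries all the information in the past about the mean of $Y_t$.

\begin{regcondition}\label{reg}
$E[Y_t\mid\mathcal F_t]=m(X_t)$ almost surely.
\end{regcondition}

This holds for \textit{iid} pairs. It also holds for any stationary Markov chain $(\zeta_t)$ of finite order $p$, with $X_t=(\zeta_t,\dots,\zeta_{t-p+1})$ and $Y_t$ an integrable function of $\zeta_{t+1}$. Ergodicity is not needed for the positive results, and $m$ need only be measurable.

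After seeing $(X_s,Y_s)_{0\le s<n}$ and $X_n$ we forecast $Y_n$ by
\[
\hat m_n=\sum_{s=0}^{n-1}W_{ns}Y_s .
\]
The forecast is \textit{consistent} if $\hat m_n-m(X_n)\to0$ in probability. It is \textit{universally consistent} if this holds for every stationary process satisfying Regularity Condition \ref{reg}.

Histogram and kernel forecasts take
\begin{equation}\label{eq:weights}
W_{ns}=\frac{w_n(X_n,X_s)}{\sum_{u=0}^{n-1}w_n(X_n,X_u)},
\end{equation}
with $0/0=0$. For the histogram, $w_n(x,y)$ indicates that $x$ and $y$ lie in the same cube of a grid of side $h_n$. For a kernel, $w_n(x,y)=K((x-y)/h_n)$. As in \citet{dk}, a kernel $K\ge0$ is \textit{regular} if it is bounded away from zero near the origin and $\sum_{z\in\Z^d}\sup_{z+[0,1]^d}K<\infty$. A \textit{$k_n$-NN forecast} is any convex combination of the responses of the $k_n$ points among $X_0,\dots,X_{n-1}$ nearest to $X_n$. Its weights may depend on the data in any way, which allows a data driven number of neighbors up to $k_n$.

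These forecasts have been analyzed under mixing conditions \citep{yak87,ghsv}, under Harris recurrence \citep{yak93,sancetta}, and under assumptions on conditional small ball probabilities \citep{laib}. \citet{kp} allow arbitrary covariates, but their conditional independence assumption rules out feedback from responses to later covariates. Special purpose forecasts need none of this. They use recurrence times of quantized patterns \citep{mya}, or aggregate infinitely many experts, with each nearest neighbor expert averaging a fixed proportion of the data \citep{biau}. In the other direction, \citet{gmy} show that partitioning forecasts can fail to converge almost surely for ergodic processes, and \citet{nobel} shows that no method estimates the whole function $m$ consistently from every ergodic process.

The closest negative results are for adversarial sampling. \citet{gt} drive the risk of $k$-NN close to $1-\eta$ by choosing query points after earlier labels are seen, and show that histograms withstand this because the noise summed over a fixed cell cannot be steered far. We use both of these devices. \citet{bsd} show that an adaptive adversary defeats online $k_n$-NN by making patterns out of noise, and prove consistency when the adversary is smoothed. These adversaries need not be stationary and may consult the whole history. Our counterexamples must be stationary, and their entire memory must be the real number which the forecaster observes.

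\section{SUFFICIENCY FOR HISTOGRAMS AND CONTINUOUS KERNELS}

For the first two methods the \textit{iid} bandwidth conditions are enough.

\begin{proposition}\label{prop:classical}
Let $h_n\to0$ and $nh_n^d\to\infty$. Then the following are universally consistent:
\begin{itemize}
\item the histogram forecast;
\item the kernel forecast with any continuous regular kernel.
\end{itemize}
For the histogram, and for such kernels with compact support, $E|\hat m_n-m(X_n)|^p\to0$ whenever $p>1$ and $E|Y_0|^p<\infty$.
\end{proposition}

This covers the Gaussian, Epanechnikov and triangular kernels. Both cases are instances of the following condition. Given a grid of cubes of side $\ell_n$, let $c(x)\in\Z^d$ be the index of the cube containing $x$.

\begin{condition}\label{cond}
The weights have the form \eqref{eq:weights}. There are $\ell_n\to0$ with $n\ell_n^d\to\infty$, a constant $b>0$, and numbers $(\kappa_z)_{z\in\Z^d}$ with $\kappa=\sum_z\kappa_z<\infty$, such that:
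\begin{enumerate}
\item $w_n(x,y)\ge b$ when $c(x)=c(y)$;
\item $0\le w_n(x,y)\le\kappa_{c(x)-c(y)}$;
\item for each $\gamma>0$ there is a $J$ such that, for every $n$, each cube can be split into at most $J$ measurable pieces with $\sup_x|w_n(x,y)-w_n(x,y')|\le\gamma$ for $y,y'$ in the same piece.
\end{enumerate}
\end{condition}

\begin{theorem}\label{thm:general}
A forecast satisfying Condition \ref{cond} is universally consistent. If only finitely many $\kappa_z$ are nonzero, the error also tends to zero in $L^p$ whenever $p>1$ and $E|Y_0|^p<\infty$.
\end{theorem}

Without mixing, the number of observations in a shrinking cube need not be anywhere near its expectation. The proof does not compare the two. By stationarity we may average the error over $n$ consecutive forecasts, and during that stretch the $i^{th}$ visit to a cube has at least $i-1$ earlier visits to average over. Part 3 of the Condition then reduces the noise to martingales indexed by fixed sets. The same argument gives a rate.

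\begin{proposition}\label{prop:rate}
Assume Regularity Condition \ref{reg}, that $X_0$ lies in a bounded set $\mathcal X$, that $m$ is $\Lambda$-Lipschitz and that $Ee_0^2\le\sigma^2$. Use the histogram, or a continuous regular kernel with compact support and integrable Fourier transform, with bandwidth $h\le1$. Then for all $n$ and $\delta>0$,
\[
P\big(|\hat m_n-m(X_n)|>C\Lambda h+\delta\big)\le\frac{C}{nh^d}+\frac{C\sigma}{\delta\sqrt{nh^d}},
\]
where $C$ depends only on $d$, $\mathcal X$ and the kernel.
\end{proposition}

Products of Epanechnikov or triangular kernels qualify. With $h=n^{-1/(d+2)}$ the error is $O_P(n^{-1/(d+2)})$ uniformly over these processes. This is the optimal rate for \textit{iid} data \citep{stone80}.

\section{AUTOREGRESSIONS BUILT FROM DIGITS}\label{sec:digits}

Both counterexamples have the form
\begin{equation}\label{eq:ar}
Y_t=X_{t+1}=g(X_t)+\eps_{t+1},\qquad \eps_t\stackrel{iid}{\sim}Bern(\eta),\quad 0<\eta\le\tfrac12 ,
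\end{equation}
so that $m=g+\eta$. We obtain $g$ by running a simple machine on the digits of $X_t$, a device familiar from dynamical systems \citep{moore}.

Fix \textit{scales} $a_0=1$ and $0<a_{i+1}\le a_i/20$. A \textit{string} $\xi=(\xi_0,\xi_1,\dots)$ has a digit $\xi_i\in\{-1,0,\dots,5\}$ in each \textit{cell} $i$, and represents the number $x(\xi)=\sum_ia_i\xi_i$. Since $6\sum_{i'>i}a_{i'}\le6a_i/19$, two strings which first differ in cell $i$, with $\xi_i<\xi_i'$, satisfy
\begin{equation}\label{eq:lex}
\tfrac23a_i\le x(\xi')-x(\xi)\le7a_i .
\end{equation}
Cell $0$ holds the current innovation. The other cells are updated by a fixed rule on a set of \textit{legal} strings which is closed under the update:
\[
\xi_0(t+1)=\eps_{t+1},\qquad \xi_i(t+1)=\Phi_i(\xi(t))\quad(i\ge1).
\]

\begin{definition}
The rule is \textit{local} if each $\Phi_i$ depends either on $\xi_0,\dots,\xi_i$ only, or on $\xi_0,\dots,\xi_{i+1}$ only with $a_{i+1}=a_i/20$. In the second case we say that cell $i$ \textit{looks ahead}.
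\end{definition}

\begin{lemma}\label{lem:lip}
For a local rule there is a $210$-Lipschitz $g:\R\to[-\frac5{19},\frac5{19}]$ such that $X_t=x(\xi(t))$ satisfies \eqref{eq:ar}.
\end{lemma}

To get a stationary solution we restart parts of the machine when a rare word appears in the innovations.

\begin{definition}
A \textit{detector} of length $r$ is a block of $r$ binary cells. Its first cell is updated to $1-\xi_0$, and each later cell to $\xi_0$ times the preceding cell. It \textit{fires} when its last cell is $1$.
\end{definition}

At time $t$ the $i^{th}$ cell of a detector is $1$ exactly when the most recent $0$ before time $t$ was $\eps_{t-i}$. It therefore fires just after each occurrence of the word $01^{r-1}$. This word cannot overlap itself, so firings at two distinct times are either independent or incompatible.

In our rules, every digit will be determined by the last few innovations or by the innovations since some detector's word last appeared. This defines $\xi(t)$ for all $t\in\Z$, almost surely, as a fixed measurable function of $(\eps_t,\eps_{t-1},\dots)$. We call such a solution of \eqref{eq:ar} \textit{causal}. A causal solution is a stationary Markov chain. As a factor of an \textit{iid} sequence it is ergodic, and mixing in the sense of ergodic theory.

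\begin{lemma}\label{lem:lln}
For a causal solution of a local rule, let $Z_t$ be an initial segment of $\xi(t)$ whose last cell does not look ahead, and let $\pi$ be its law. Then $(Z_t)$ is an irreducible aperiodic Markov chain on the support of $\pi$. From any starting value in the support, almost surely,
\[
\frac1N\#\{0\le i<N: Z_{2i}=z,\ \eps_{2i+1}=e\}\to\pi(z)P(\eps_0=e)\quad\text{for all }z,e.
\]
\end{lemma}

\section{COUNTEREXAMPLES}

\subsection{Nearest Neighbor Forecasts}

Fix positive integers $k_n=o(n)$ and $0<\eta\le\frac12$. In this example $a_i=20^{-i}$.

\subsubsection{Informal description of proof}

The chain first sorts its own noise. It visits a point and sees the innovation which follows. If that innovation is $1$ it continues to the right of the point, and otherwise to the left, each time on a smaller scale. This produces a tight cluster whose leftmost members were all followed by a $1$. The same bisection is used to attack random sampling by \citet{bey}.

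Next the chain approaches the cluster from the left at a geometric rate, so that the cluster is closer to the current point than the earlier points of the approach are. Geometric sequences play a similar role in noiseless counterexamples for $1$-NN \citep{blanchard,ds}. During the approach all the nearest neighbors come from the left end of the cluster. Because $k_n=o(n)$, a large enough cluster can be built in a vanishing fraction of the time.

Two further things are needed. A Lipschitz map cannot leave a tiny cluster in one jump, so the chain climbs out one digit at a time, and we slow the approach so that it still takes up almost all of the time. Also, a stationary chain must eventually start over, so one such mechanism only affects a finite range of $n$. We run infinitely many of them at once, on successive blocks of digits.

\subsubsection{Formal proof}

The cells after cell $0$ are divided into \textit{levels} $j=1,2,\dots$. A level has parameters $q\le L\le r$, $p$ and $A$, and consists of three blocks in this order:
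\begin{itemize}
\item A \textit{memory} of $L$ binary cells. The first copies $\xi_0$ and each other cell copies its predecessor, so at time $t$ it holds $\eps_{t-1},\dots,\eps_{t-L}$. Time $t$ is a \textit{tick} if its first $q$ cells are all $1$.
\item A detector of length $r$.
\item A \textit{tape} made of $p$ \textit{address} cells, then $A$ \textit{runway} cells, then $A$ \textit{search} cells. The address and search cells are called \textit{recording} cells.
\end{itemize}
A legal tape has exactly one \textit{head}. This is a $2$ or $4$ in a recording cell, a $5$ in a runway or search cell, or a $-1$ in a runway cell. Its other digits lie in $\{0,1,3\}$.

\begin{algo}[One step of the tape]\label{alg}
If the detector fires, write $2$ in the first cell and $0$ in the rest. Otherwise act according to the head, leaving unmentioned cells unchanged.
\begin{itemize}
\item Head $2$: replace it by $4$.
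\item Head $4$: replace it by $1+2\xi_0$ and write $2$ in the next recording cell. In the last search cell, replace it by $5$ instead.
\item Head $5$: replace it by $0$ and write $5$ in the preceding cell. In the first runway cell, replace it by $-1$ instead.
\item Head $-1$: at a tick, replace it by $0$ and write $-1$ in the next cell, unless it is in the last runway cell.
\end{itemize}
\end{algo}

The head moves toward the start of the tape by at most one cell per step. The rule is therefore local, and only tape cells other than the last can look ahead.

\begin{definition}
Time $v$ is a \textit{restart} if the detector fires at time $v-1$. A \textit{cycle} runs from one restart until just before the next. Time $s$ is a \textit{hit} if the head is $2$ at time $s$ and $\eps_{s+1}=1$.
\end{definition}

Within the cycle starting at $v$, the $i^{th}$ recording cell holds $2$ at time $v+2i-2$ and $4$ at time $v+2i-1$. Unless it is the last cell, it then records $3$ if time $v+2i-2$ was a hit, and $1$ otherwise. The address is complete at time $v+2p$, and the head becomes $-1$ at time $v+T$, where $T=2p+4A$.

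\begin{proposition}\label{prop:sort}
Let $s$ be a hit. Let $u$ be a time in the same cycle which is not a hit and at which the head is $2$, $4$ or $5$. Then the tape at time $s$ is lexicographically smaller than the tape at time $u$.
\end{proposition}

We choose the parameters one level at a time. For the level being built, let $Z_t$ be all the digits preceding its detector, and let $\tau$ be its last restart at or before time $n$. Consider the following events:
\begin{enumerate}
\item[(E1)] $0\le\tau\le n-T$.
\item[(E2)] There are fewer than $A$ ticks in $[0,n]$.
\item[(E3)] The memory at time $n$ contains a $0$, and for every $u<n$ with the same memory as $n$ there is a tick in $[u,n-1]$.
\item[(E4)] The address cells at time $n$ differ from the address cells at every time in $[0,\tau-1]$.
\item[(E5)] There are at least $k_n$ hits $s\in[\tau+2p,n-1]$ with $Z_s=Z_n$.
\end{enumerate}

\begin{lemma}\label{lem:likely}
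Given the earlier levels and $\delta\in(0,1)$, there are parameters, with $M=1/((1-\eta)\eta^{r-1})$ as large as we like, such that for every $n\in[M/\delta,M/\delta^2]$ the events (E1)--(E5) all hold with probability at least $1-12\delta$.
\end{lemma}

These events do not involve later levels. They also determine the nearest neighbors, whatever the later levels contain.

\begin{lemma}\label{lem:neighbors}
If (E1)--(E5) hold at level $j$, then each of the $k_n$ nearest neighbors $X_s$ of $X_n$ has $\eps_{s+1}=1$ and $|X_s-X_n|\le7\cdot20^{-j}$, however ties are broken.
\end{lemma}

Taking $\delta\to0$ along the levels gives the counterexample.

\begin{theorem}\label{thm:knn}
Let $k_n=o(n)$ and $0<\eta\le\frac12$. There are a bounded Lipschitz $g$, a causal solution of \eqref{eq:ar}, and a set $\mathcal N\subset\mathbb N$ of upper density one, such that as $n\to\infty$ in $\mathcal N$:
\begin{enumerate}
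\item every $k_n$-NN forecast satisfies $\hat m_n-m(X_n)\to1-\eta$ in probability;
\item for the labels $\one_{X_{t+1}>1/2}$, whose Bayes risk is $\eta$, the risk of the $k_n$-NN majority vote tends to $1-\eta$.
\end{enumerate}
\end{theorem}

With $k_n$ of order $n/\log n$, a single chain defeats every choice $k=n^\alpha$ with $0\le\alpha<1$, and every rule for selecting $k\le k_n$ from the data. Since $\mathcal N$ has upper density one, the time averaged error does not tend to zero either. On the same chain the histogram has error $O_P(n^{-1/3})$ by Proposition \ref{prop:rate}.

\subsection{Kernels with a Jump}

The moving window $K=\one_{\|x\|\le1}$ satisfies parts 1 and 2 of Condition \ref{cond}, and is universally consistent for \textit{iid} data. It violates part 3. The chain can exploit this by sorting its noise across the edge of the window.

Call $K(x)=\varphi(\|x\|)$ a \textit{radial} kernel if $\|\cdot\|$ is any norm and $\varphi\ge0$ is non-increasing, with $\varphi(0)=\varphi(0+)=1$ and $\int_0^\infty\varphi(s)s^{d-1}ds<\infty$. Radial kernels are regular.

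\begin{theorem}\label{thm:jump}
Let $d=1$, let $K$ be radial with $\Delta=\varphi(\rho-)-\varphi(\rho+)>0$ for some $\rho>0$, and let $h_n\to0$. There are a bounded Lipschitz $g$ and a causal solution of \eqref{eq:ar} with $\eta=\frac12$ for which
\[
\limsup_{n\to\infty}P\big(|\hat m_n-m(X_n)|\ge\Delta/40\big)=1 .
\]
\end{theorem}

The construction is in Appendix A. Multiplying the covariate by a vector of norm one transfers it to $\R^d$. Together with Proposition \ref{prop:classical}, this gives a characterization.

\begin{corollary}\label{cor:iff}
Let $h_n\to0$ and $nh_n^d\to\infty$. The forecast with a radial kernel is universally consistent if and only if the kernel is continuous.
\end{corollary}

\section{CONCLUSION AND FURTHER DIRECTIONS}

Methods which have the same guarantee for \textit{iid} data separate once the data form a stationary Markov chain. Histograms and continuous kernels remain consistent, while the moving window and nearest neighbors do not. The histogram also has sharp edges, but they are fixed in advance. The edges of a window or of a set of neighbors move with the present state, and the present state can remember the noise on either side of them.

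Several questions remain. Our examples use discrete innovations and a Lipschitz constant larger than one, and we do not know whether $k$-NN is consistent for every contractive autoregression with arbitrary integrable innovations. The chain in Theorem \ref{thm:knn} is bad on a set of sample sizes of upper density one, and we do not know whether it can be bad at all large sample sizes. Finally, the chain in Theorem \ref{thm:jump} is tuned to the exact bandwidths, so it would be interesting to understand data driven bandwidths, for both continuous and discontinuous kernels.

\section*{Appendix A: COUNTEREXAMPLE FOR KERNELS WITH A JUMP}

Here $\eta=\frac12$, and each level has four blocks in this order:
\begin{itemize}
\item A first detector, of length $r'$.
\item A single binary cell, the \textit{switch}. It is set to $0$ if the first detector fires, and otherwise adds $\xi_0$ modulo $2$.
\item A second detector, of length $r>r'$.
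\item A tape of $A$ recording cells, restarted by the second detector. It follows Algorithm \ref{alg} with heads $2$ and $4$ only, and a $4$ in the last cell stays there.
\end{itemize}
No cell looks ahead, so the rule is local for any scales with $a_{i+1}\le a_i/20$. For the level being built, let $Z_t$ be the digits preceding the switch and $H_t$ the switch. Write $\pi(z,h)$ for their joint law and $\pi(z)$ for the law of $Z_t$. Call $z$ \textit{balanced} if $\min_h\pi(z,h)\ge\pi(z)/4>0$ and its first detector contains a $1$.

\medskip\noindent\textbf{Lemma A.1.} \textit{Given the earlier levels and $\delta\in(0,1)$, we can choose $r'$ so that $Z_t$ is balanced with probability at least $1-\delta$.}

\begin{proof}
Choose $L$ so that, with probability at least $1-\delta/16$, the block $\eps_{t-L},\dots,\eps_{t-2}$ contains a $0$ and the word of every detector in the earlier levels. On this event $\eps_{t-L},\dots,\eps_t$ determine $Z_t$, whatever $r'$ is. So some function $Z'$ of these innovations has $P(Z'\ne Z_t)\le\delta/16$.

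Let $H'=H_{t-L-1}+\eps_{t-L-1}+\dots+\eps_{t-1}$ modulo $2$. Since $H_{t-L-1}$ depends only on innovations before time $t-L-1$, the term $\eps_{t-L-1}$ makes $H'$ a fair bit independent of $Z'$. Also $H'=H_t$ unless the first detector fires at one of $L+1$ given times. Choose $r'$ with $(L+1)2^{-r'}\le\delta/16$. The laws of $(Z_t,H_t)$ and $(Z',H')$ are then within $\delta/8$ in total variation, so
\[
E\big|P(H_t=1\mid Z_t)-\tfrac12\big|=\tfrac12\sum_z|\pi(z,1)-\pi(z,0)|\le\delta/8 .
\]
By Markov's inequality the deviation exceeds $\frac14$ with probability at most $\delta/2$. The first detector is all zeros with probability $2^{-r'}\le\delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:jump}]
At level $j$ put $\delta=1/(j+1)$ and choose $r'$ by Lemma A.1. Unless stated otherwise, each cell has $1/20$ of the scale of its predecessor. Let $a$ be the scale of the last cell of the first detector.

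For each large $n$ we describe a way to complete the level, and at the end we fix one $n$. Give the switch scale $\rho h_n$ and the next cell scale $h_n/n$. These scales are admissible for large $n$. Choose $r>r'$ with $(n+1)2^{-r}\le\delta$. Then choose $A$ so large that the last restart $\tau\le n$ satisfies $\tau>n-2A$ with probability at least $1-\delta$. With probability at least $1-3\delta$ we have
\begin{equation}\label{eq:good}
n-2A<\tau<0\quad\text{and}\quad Z_n\text{ is balanced}.
\end{equation}
The process $(Z_t,H_t,\eps_t)$ does not depend on $n$. By Lemma \ref{lem:lln}, simultaneously for all $z$, $h$ and $i,e\in\{0,1\}$,
\begin{equation}\label{eq:counts}
\frac1n\#\{0\le u<n:\ u\equiv i \bmod 2,\ (Z_u,H_u)=(z,h),\ \eps_{u+1}=e\}=\frac{\pi(z,h)}4+o_P(1).
\end{equation}
The error terms below are uniform over all choices of the later levels.

Work on the event \eqref{eq:good}, and write $(z,h)=(Z_n,H_n)$. At time $u\in[0,n]$ the head is in tape cell $1+\lfloor(u-\tau)/2\rfloor$. For $u\le n-2$, the tapes at times $u$ and $n$ first differ in this cell. It holds $2$ or $4$ at time $u$, and the recorded digit $1$ or $3$ at time $n$. Hence the tape at time $u$ is the smaller one exactly when $u$ is a hit.

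If $Z_u=z$, the second detectors agree at times $u$ and $n$, because $z$ specifies the lag of the most recent $0$. By \eqref{eq:lex}, the contributions to $X_u$ and $X_n$ of the cells after the switch then differ by a nonzero amount of size at most $7h_n/n$, with the sign given by the order of the tapes. So for $u\le n-2$ the weight $w_u=\varphi(|X_u-X_n|/h_n)$ is as follows, up to a uniform $o(1)$:
\begin{itemize}
\item $0$, if $Z_u\ne z$, since then $|X_u-X_n|\ge2a/3$.
\item $1$, if $(Z_u,H_u)=(z,h)$.
\item $\varphi(\rho-)$ for hits and $\varphi(\rho+)$ for other times, if $h=0$ and $(Z_u,H_u)=(z,1)$.
\item $\varphi(\rho+)$ for hits and $\varphi(\rho-)$ for other times, if $h=1$ and $(Z_u,H_u)=(z,0)$.
\end{itemize}
The single term $u=n-1$ is negligible. The hits are the times $u\equiv\tau\bmod2$ with $\eps_{u+1}=1$, so \eqref{eq:counts} gives
\[
\Big|\frac1n\sum_{u<n}w_u(\eps_{u+1}-\tfrac12)\Big|=\frac{\Delta\,\pi(z,1-h)}8+o_P(1),
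\qquad
\pi(z,h)-o_P(1)\le\frac1n\sum_{u<n}w_u\le\pi(z)+o_P(1).
\]
Moreover $\frac1n\sum_uw_u|g(X_u)-g(X_n)|=o(1)$. Indeed the terms with $Z_u\ne z$ have $w_u=o(1)$, the others have $|X_u-X_n|\le(\rho+7/n)h_n$, and Lemma \ref{lem:lip} bounds both $g$ and its Lipschitz constant. Since
\[
\hat m_n-m(X_n)=\frac{\sum_uw_u\big(\eps_{u+1}-\frac12+g(X_u)-g(X_n)\big)}{\sum_uw_u}
\]
and there are finitely many balanced $z$, we get $|\hat m_n-m(X_n)|\ge\Delta/32-o_P(1)$ on \eqref{eq:good}.

Fix $n=n_j\ge j$ so large that the error is at least $\Delta/40$ with probability at least $1-4\delta$, whatever the later levels are, and complete level $j$ using this $n$. Repeating for every $j$ and applying Lemma \ref{lem:lip} proves the theorem.
\end{proof}

\section*{Appendix B: REMAINING PROOFS}

\subsection*{B.1 Sufficiency for histograms and continuous kernels}

Fix $n$ and let
\[
D_t=\sum_{s=t-n}^{t-1}w_n(X_t,X_s),\qquad\theta_n=\sum_c\min\{\mu(c),1/n\},
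\]
where the second sum runs over the cubes. For large $n$, at most $C_R\ell_n^{-d}$ cubes meet the ball of radius $R$ about the origin. Thus $\theta_n\le C_R/(n\ell_n^d)+P(|X_0|>R)$, and so $\theta_n\to0$. The next lemma is a version of the visit counting argument common in online learning.

\medskip\noindent\textbf{Lemma B.1.} \textit{Let $(R_t)$ be jointly stationary with the data. Let $U_c\ge0$ be random variables with $|R_t|\le U_{c(X_t)}$ for all $n\le t<2n$. Then for $\delta>0$,}
\[
P\big(D_n=0\text{ or }|R_n|>\delta D_n\big)\le\theta_n+\frac{E\sum_cU_c}{b\delta n}.
\]

\begin{proof}
Call $t$ bad if $D_t=0$ or $|R_t|>\delta D_t$. If $t$ is the $i^{th}$ visit to cube $c$ during $[n,2n)$, the previous $i-1$ visits lie in $[t-n,t)$, so $D_t\ge b(i-1)$. This visit can be bad only if $i=1$ or $i-1<U_c/(b\delta)$. The number of bad times in $[n,2n)$ is therefore at most the number of visited cubes plus $\sum_cU_c/(b\delta)$. The expected number of visited cubes is at most $n\theta_n$. By stationarity, each of the $n$ times is bad with the same probability.
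\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Taking $R_t=0$ in Lemma B.1 shows that the weights sum to one with probability at least $1-\theta_n$.

\textit{Step 1: small terms have small averages.} Let $(V_t)$ be jointly stationary with the data. Apply Lemma B.1 with
\[
R_t=\sum_{s=t-n}^{t-1}w_n(X_t,X_s)|V_s|,\qquad U_c=\sum_{0\le s<2n}\kappa_{c-c(X_s)}|V_s| .
\]
Since $E\sum_cU_c=2n\kappa E|V_0|$, this gives
\begin{equation}\label{eq:weak}
P\Big(\sum_sW_{ns}|V_s|>\delta\Big)\le\theta_n+\frac{2\kappa E|V_0|}{b\delta}.
\end{equation}

\textit{Step 2: the bias.} Let $f$ be continuous with compact support, and let $\omega$ be its modulus of continuity, which is bounded. Apply Lemma B.1 with
\[
R_t=\sum_{s=t-n}^{t-1}w_n(X_t,X_s)|f(X_s)-f(X_t)|,\qquad
U_c=\sum_{0\le s<2n}\kappa_{c-c(X_s)}\,\omega\big(\ell_n(|c-c(X_s)|+\sqrt d)\big).
\]
By dominated convergence, $\frac1n\sum_cU_c=2\sum_z\kappa_z\omega(\ell_n(|z|+\sqrt d))\to0$. Hence $\sum_sW_{ns}|f(X_s)-f(X_n)|\to0$ in probability.

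Such $f$ are dense in $L^1(\mu)$. Applying \eqref{eq:weak} to $V_s=(m-f)(X_s)$, and Markov's inequality to $(m-f)(X_n)$, we conclude that $\sum_sW_{ns}|m(X_s)-m(X_n)|\to0$ in probability.

\textit{Step 3: the noise.} For $B>0$ let
\[
e_s'=e_s\one_{|e_s|\le B/2}-E[e_s\one_{|e_s|\le B/2}\mid\mathcal F_s].
\]
Then $|e'_s|\le B$, and Regularity Condition \ref{reg} gives $E|e_0-e_0'|\le2E[|e_0|\one_{|e_0|>B/2}]$. This tends to zero as $B\to\infty$. By \eqref{eq:weak}, it suffices to show for fixed $B$ that $\sum_sW_{ns}e_s'\to0$ in probability.

Fix $\gamma>0$ and split the cubes as in part 3 of Condition \ref{cond}. For each piece $Q$, let $c(Q)$ be its cube, pick $y_Q\in Q$, and put
\[
M_Q=\max_{0\le u\le2n}\Big|\sum_{0\le s<u}e_s'\one_{X_s\in Q}\Big| .
\]
The sums form an $(\mathcal F_u)$-martingale. Doob's inequality gives $EM_Q\le2B\sqrt{2n\mu(Q)}$, and trivially $EM_Q\le2nB\mu(Q)$. Use the first bound and Cauchy--Schwarz in the cubes meeting the ball of radius $R$, and the second bound elsewhere:
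\[
\frac1n\sum_QEM_Q\le2B\sqrt{\frac{2JC_R}{n\ell_n^d}}+2B\,P(|X_0|>R).
\]
As $R$ is arbitrary, the left side tends to zero.

Let $R_t=\sum_{s=t-n}^{t-1}w_n(X_t,X_s)e_s'$. For $X_s\in Q$, replacing $w_n(X_t,X_s)$ by $w_n(X_t,y_Q)$ changes it by at most $\min\{\gamma,\kappa_{c(X_t)-c(Q)}\}$. For $n\le t<2n$, the sum of $e_s'\one_{X_s\in Q}$ over $[t-n,t)$ is at most $2M_Q$ in absolute value. So Lemma B.1 applies with
\[
U_c=2\sum_Q\kappa_{c-c(Q)}M_Q+B\sum_{0\le s<2n}\min\{\gamma,\kappa_{c-c(X_s)}\},
\]
and gives
\[
\limsup_nP\Big(\Big|\sum_sW_{ns}e_s'\Big|>\delta\Big)\le\frac{2B}{b\delta}\sum_z\min\{\gamma,\kappa_z\}.
\]
The right side tends to zero with $\gamma$. Together with Step 2, this proves consistency.

\textit{Step 4: moments.} Suppose that $F=\{z:\kappa_z>0\}$ is finite. At the $i^{th}$ visit to $c$ during $[n,2n)$, each normalized weight is at most $\min\{1,\kappa/(b(i-1))\}\le2\kappa/(bi)$. The weighted average of $|V_s|$ at that visit is thus at most
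\[
\frac{2\kappa}{bi}\sum_{0\le s<2n}|V_s|\one_{c-c(X_s)\in F}.
\]
Counting the $i$ for which this exceeds $\delta$, summing over $c$ and using stationarity, we obtain
\[
P\Big(\sum_sW_{ns}|V_s|>\delta\Big)\le\frac{C_0E|V_0|}\delta,\qquad C_0=\frac{4\kappa|F|}b.
\]
The weights sum to at most one. Applying the last bound to $|V_s|\one_{|V_s|>\delta/2}$ at level $\delta/2$ therefore shows that the same probability is at most $(2C_0/\delta)E[|V_0|\one_{|V_0|>\delta/2}]$. Integrating against $p\delta^{p-1}d\delta$ gives
\[
E\Big(\sum_sW_{ns}|V_s|\Big)^p\le\frac{2^pC_0\,p}{p-1}E|V_0|^p .
\]
Now $|\hat m_n|\le B+\sum_sW_{ns}|Y_s|\one_{|Y_s|>B}$, and the last sum tends to zero in $L^p$ as $B\to\infty$, uniformly in $n$. Hence $|\hat m_n|^p$ is uniformly integrable. So is $|m(X_n)|^p$, whose law is fixed. Convergence in $L^p$ now follows from convergence in probability.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:classical}]
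The histogram satisfies Condition \ref{cond} with $\ell_n=h_n$, $b=J=1$ and $\kappa_z=\one_{z=0}$.

For a regular kernel choose $\beta,b>0$ with $K\ge b$ on $[-\beta,\beta]^d$. Take $\ell_n=\beta h_n$, and let $\kappa_z$ be the supremum of $K$ on $\beta(z+[-1,1]^d)$. Regularity makes these summable, and finitely many are nonzero if $K$ has compact support. A continuous regular kernel vanishes at infinity, so it is uniformly continuous. Splitting each cube into a large fixed number of congruent subcubes then gives part 3. Apply Theorem \ref{thm:general}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rate}]
Use the cubes from the previous proof. At most $Ch^{-d}$ of them meet $\mathcal X$, so $\theta_n\le C/(nh^d)$. When $D_n>0$ the bias is at most $C\Lambda h$. For a cube $c$ and $\nu\in\R^d$, let
\[
M_{c,\nu}=\max_{0\le u\le2n}\Big|\sum_{0\le s<u}e_s\exp(-\mathrm i\,\nu\cdot X_s/h)\one_{X_s\in c}\Big| .
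\]
Doob's inequality and Cauchy--Schwarz give, uniformly in $\nu$,
\[
\sum_cEM_{c,\nu}\le2\sum_c\sqrt{2nE[e_0^2\one_{X_0\in c}]}\le C\sigma\sqrt{nh^{-d}}.
\]
Take $R_t=\sum_{s=t-n}^{t-1}w_n(X_t,X_s)e_s$ in Lemma B.1. For the histogram we may use $U_c=2M_{c,0}$. For a kernel, Fourier inversion gives $K(x)=\int\exp(\mathrm i\,\nu\cdot x)\psi(\nu)d\nu$ with $\psi\in L^1$, and we may use
\[
U_c=2\sum_{c':\,\kappa_{c-c'}>0}\int|\psi(\nu)|M_{c',\nu}\,d\nu .
\]
In both cases $E\sum_cU_c\le C\sigma\sqrt{nh^{-d}}$, which gives the bound.
\end{proof}

\subsection*{B.2 Autoregressions built from digits}

\begin{proof}[Proof of Lemma \ref{lem:lip}]
By \eqref{eq:lex} the map $x$ is injective, so we can define $g(x(\xi))=\sum_{i\ge1}a_i\Phi_i(\xi)$ for legal $\xi$. Then $|g|\le5/19$ and \eqref{eq:ar} holds.

Suppose two legal strings first differ in cell $i$. By locality, their updates can differ only in cells of scale at most $20a_i$. By \eqref{eq:lex} the values of $g$ differ by at most $140a_i$, while its arguments differ by at least $2a_i/3$. So $g$ is $210$-Lipschitz on its domain. Extend it to $\R$ with the same constant, and truncate to $[-5/19,5/19]$.
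\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lln}]
Since the last cell does not look ahead, $Z_{t+1}$ is a function of $(Z_t,\eps_{t+1})$, and $\eps_{t+1}$ is independent of the past. So $(Z_t)$ is a stationary finite Markov chain. As a factor of an \textit{iid} sequence it is mixing, which gives $P(Z_t=z\mid Z_0=z')\to\pi(z)$ for $z,z'$ in the support. Thus it is irreducible and aperiodic there.

The chain $(Z_{2i})$ is then irreducible, so it visits $z$ with limiting frequency $\pi(z)$ from any start. The variables $\one_{Z_{2i}=z}\big(\one_{\eps_{2i+1}=e}-P(\eps_0=e)\big)$ are bounded martingale differences, so their averages tend to zero almost surely.
\end{proof}

\subsection*{B.3 Nearest neighbor counterexample}

\begin{proof}[Proof of Proposition \ref{prop:sort}]
Let the head be in cell $i$ at time $s$ and in cell $i'$ at time $u$. At both times, the recording cells before the head hold this cycle's recorded digits, and the runway cells before the head hold $0$. So the two tapes agree before cell $\min\{i,i'\}$. We compare them in that cell.
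\begin{itemize}
\item If $i<i'$, it holds $2$ at time $s$. It holds $3$ at time $u$, because $s$ is a hit.
\item If $i=i'$, it holds $2$ at time $s$, and $4$ or $5$ at time $u$.
\item If $i>i'$, it holds $0$, $1$ or $3$ at time $s$, which is smaller than a head $4$ or $5$. If instead the head at time $u$ is $2$, then the cell records $1$, since $u$ is not a hit. \qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:likely}]
Make the following choices in order:
\begin{itemize}
\item $q$ with $\eta^q\le\delta^4/2$;
\item $G\ge1$ such that $G$ consecutive times contain a tick with probability at least $1-\delta$;
\item $L\ge q$ with $G(1-\eta)^L\le\delta$;
\item $p$ with $6\delta^{-4}(1-\eta)^p\le\delta$.
\end{itemize}
This fixes the chain $(Z_t)$ and its law $\pi$. Put $A=\lceil\delta M\rceil$, and let $r$, and hence $M$, be large. For $n\in[M/\delta,M/\delta^2]$, the expected number of restarts in $[0,n]$ is $\lambda=(n+1)/M\in[\delta^{-1},2\delta^{-2}]$.

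\textit{(E1).} Restarts at distinct times are independent or incompatible, so their number in $[0,n]$ has variance at most $\lambda$. By Chebyshev's inequality there is none with probability at most $1/\lambda\le\delta$. There is one in $(n-T,n]$ with probability at most $T/M$, which is at most $5\delta$ for large $r$. So (E1) fails with probability at most $6\delta$.

\textit{(E2).} By Markov's inequality this fails with probability at most $\lambda M\eta^q/A\le2\eta^q/\delta^3\le\delta$.

\textit{(E3).} The memory at time $n$ is all ones with probability $\eta^L\le\delta$. There is no tick in $[n-G,n-1]$ with probability at most $\delta$. For a given $u<n$, the two memories agree only if $\eps_{n-i}=\eps_{u-i}$ for $i=L,\dots,1$. Each of these equalities has conditional probability at most $1-\eta$ given the innovations before time $n-i$. So some $u\in(n-G,n)$ has the same memory as $n$ with probability at most $G(1-\eta)^L\le\delta$. In total (E3) fails with probability at most $3\delta$.

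\textit{(E4).} A restart at $v\in[0,n]$ leads, if uninterrupted, to the address $(1+2\eps_{v+2i-1})_{i\le p}$. This is independent of the innovations up to time $v$, and equals any given word with probability at most $(1-\eta)^p$. The number of complete addresses appearing during $[0,v-1]$ is at most one plus the number of restarts there. An incomplete address contains a head, so it differs from every complete one. Two given times are both restarts with probability at most $M^{-2}$. Summing over $v$, the probability that (E1) holds and (E4) fails is at most $(\lambda+\lambda^2)(1-\eta)^p\le\delta$.

\textit{(E5).} Let $\alpha=\frac\eta2\min\{\pi(z):\pi(z)>0\}$, which does not depend on $r$. Let $B_v$ be the event that some $z$ in the support of $\pi$ has
\[
\#\{0\le i<A:\ Z_{v+2p+2i}=z,\ \eps_{v+2p+2i+1}=1\}<\alpha A .
\]
By Lemma \ref{lem:lln} and finiteness of the support, the conditional probability of $B_v$ given the innovations up to time $v+2p$ is at most some $\beta(A)$, where $\beta(A)\to0$ as $A\to\infty$. So $B_v$ occurs for some restart $v\in[0,n]$ with probability at most $\lambda\beta(A)$. This is at most $\delta$ for large $r$.

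Since $k_n=o(n)$, for large $r$ we also have $\alpha A\ge\alpha\delta M\ge\max_{n\le M/\delta^2}k_n$. On (E1), the times counted for $v=\tau$ are hits in $[\tau+2p,n-1]$. Taking $z=Z_n$ shows that (E1) holds and (E5) fails with probability at most $\delta$.

The five bounds sum to $12\delta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:neighbors}]
By (E1), the head at time $n$ is a $-1$ in some runway cell. Let $a\le20^{-j}$ be the scale of that cell. Let $\mathcal H$ be the set of hits $s\in[\tau+2p,n-1]$ with $Z_s=Z_n$. By (E5), $|\mathcal H|\ge k_n$.

A memory containing a $0$ determines the detector. So by (E3), for $s\in\mathcal H$ the strings $\xi(s)$ and $\xi(n)$ agree up to the end of the address. The runway is all zeros at time $s$, so they first differ in the cell holding the $-1$. By \eqref{eq:lex},
\[
0<X_s-X_n\le7a\qquad(s\in\mathcal H).
\]
Now take $u\in[0,n-1]\setminus\mathcal H$. If $\xi(u)$ and $\xi(n)$ differ before the runway, then $|X_u-X_n|\ge\frac23\cdot20a>7a$. Otherwise $Z_u=Z_n$, and time $u$ has the same complete address as time $n$. By (E4) this forces $u\ge\tau+2p$. There are two cases.
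\begin{itemize}
\item The head at time $u$ is $-1$. By (E3) there is a tick in $[u,n-1]$, and by (E2) this tick moves the head. So the strings first differ in a cell of scale at least $20a$, and again $|X_u-X_n|>7a$.
\item The head at time $u$ is $2$, $4$ or $5$. Since $u\notin\mathcal H$, it is not a hit. Proposition \ref{prop:sort} and \eqref{eq:lex} give $X_u>X_s>X_n$ for every $s\in\mathcal H$.
\end{itemize}
Thus every point indexed by $\mathcal H$ is strictly closer to $X_n$ than every other point, and the $k_n$ nearest neighbors are all indexed by $\mathcal H$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:knn}]
Build level $j$ by Lemma \ref{lem:likely} with $\delta_j=1/(j+1)$, taking $M_j$ large enough that the intervals $[M_j/\delta_j,M_j/\delta_j^2]$ are disjoint and increasing. Let $\mathcal N$ be the set of integers in their union. It has upper density one because $\delta_j\to0$. The rule is local and has a causal solution, so Lemma \ref{lem:lip} provides $g$.

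Let $n$ lie in the $j^{th}$ interval. By Lemmas \ref{lem:likely} and \ref{lem:neighbors}, with probability at least $1-12\delta_j$ each of the $k_n$ nearest neighbors satisfies
\[
\big|Y_s-m(X_n)-(1-\eta)\big|=|g(X_s)-g(X_n)|\le210\cdot7\cdot20^{-j}.
\]
The same bound holds for any convex combination of these responses, which proves the first claim.

Since $|g|<\frac12$, the label $\one_{X_{t+1}>1/2}$ equals $\eps_{t+1}$. It is independent of the past, so the Bayes risk is $\eta$. The vote is unanimously $1$ with probability tending to one along $\mathcal N$, so its risk tends to $P(\eps_{n+1}=0)=1-\eta$.
\end{proof}

\end{document}
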